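\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\hw}{\hat w}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Private Linear Prediction with Rare Large Gradients:\\
Optimal Rates for Linear and Nonlinear Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\varepsilon,\delta)$-differentially private linear prediction with convex losses whose gradients are small on average but may be very large on rare records. The basic example is least squares with bounded data and a comparator of norm $B\ge1$. For smooth non-negative losses, the upper and lower bounds of Arora et al.\ (2022) differ polynomially in $B$. We close this gap. With $n$ samples in dimension $d$, the minimax excess risk of learners that output a linear predictor is, up to logarithms,
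\[
\min\Big\{1,\ \frac{B}{\sqrt n}+B^2\min\Big\{\frac{\sqrt d}{n\varepsilon},\frac1{(n\varepsilon)^{2/3}}\Big\}\Big\}.
\]
The privacy term is necessary already for least squares.

We then show that a nonlinear output beats this rate. Our algorithm, \emph{interval localization}, solves $O(\log n)$ regularized convex problems and has excess risk $\tO(B/\sqrt{n\varepsilon})$. The smaller of the two bounds is optimal among all private learners. In high dimension, small constant error therefore takes $\widetilde\Theta(B^3/\varepsilon)$ samples with a linear output and $\widetilde\Theta(B^2/\varepsilon)$ without that restriction. We also determine both minimax rates for heavy-tailed data whose Lipschitz parameter has a bounded $k$-th moment. The dimension-free rate is $(n\varepsilon)^{-(k-1)/(2k-1)}$ for linear learners, and $(n\varepsilon)^{-1/2}$ for general learners, for every $k\ge2$.
\end{abstract}

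\section{Introduction}
Linear models are routinely fitted to medical, financial and census records, and differential privacy (DP)~\cite{dmns} is the standard way to limit what the fitted model reveals about any one record. In \emph{private linear prediction}, a learner receives $n$ i.i.d.\ records $z=(x,y)$ with $x\in\R^d$. It must privately publish a predictor $h:\R^d\to\R$ with small \emph{excess risk} $\E L(h)-L^*$, where
\begin{equation}
L(h):=\E_{(x,y)}\,\phi_y(h(x)),\qquad L^*:=\min_{\|w\|\le B}L(\ip w\cdot),
\end{equation}
and the $\phi_y:\R\to\R$ are known convex losses. Throughout, we write $N:=n\varepsilon$.

This problem is well understood when $\|x\|\le1$ and every $\phi_y$ is $1$-Lipschitz. Up to logarithms, the optimal rate is then $B/\sqrt n+B\min\{\sqrt d/N,1/\sqrt N\}$, and a linear predictor attains it~\cite{jt14,sstt,abgmu}. These hypotheses exclude least squares, and they exclude heavy-tailed features. In both cases a few records can have gradients far larger than the typical one.

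Arora, Bassily, Guzm\'an, Menart and Ullah~\cite{abgmu} studied smooth non-negative losses, a class that contains least squares. For $B\ge1$ they proved the following bounds, each capped at the trivial value $1$:
\begin{equation}\label{eq:gap}
\tO\Big(\frac B{\sqrt n}+\min\Big\{\frac{B^2\sqrt d}{N},\frac{B^2}{N^{2/3}}\Big\}\Big)
\qquad\text{and}\qquad
\widetilde\Omega\Big(\frac1{\sqrt n}+\min\Big\{\frac{B\sqrt d}{N},\frac{B^{4/3}}{N^{2/3}}\Big\}\Big).
\end{equation}
The dependence on $B$ was left undetermined. In high dimension $B$ is the only measure of the complexity of the model, and \eqref{eq:gap} does not say whether learning needs $B^2/\varepsilon$ or $B^3/\varepsilon$ samples. We answer two questions.
\begin{itemize}
\item Question I: What is the minimax rate of private linear prediction when gradients are small only on average? In particular, which side of \eqref{eq:gap} is right?
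\item Question II: Does it help to publish a nonlinear predictor?
\end{itemize}

\subsection{Preliminaries}
Let $\|\cdot\|$ be the Euclidean norm, $\WW:=\{w\in\R^d:\|w\|\le B\}$, and $\Pi_K$ the projection onto a closed convex set $K$. We write $L(w)$ for $L(\ip w\cdot)$ and $\phi_y'$ for the right derivative of $\phi_y$. A \emph{linear learner} outputs $h=\ip w\cdot$ for some $w\in\R^d$ of any norm, as in~\cite{jt14,sstt,abgmu}. A \emph{general learner} may output any function. Minimax rates are worst-case over the losses and distributions that satisfy one of the following assumptions.

\begin{assumption}[Smooth non-negative losses]\label{as:S}
We have $B\ge1$ and $\|x\|\le1$. Each $\phi_y$ is convex and non-negative, $\phi_y'$ is $2$-Lipschitz, and $\phi_y(0)\le1$.
\end{assumption}
\noindent This is the setting of~\cite{abgmu} after rescaling. Their privacy terms already match when $B\le1$. By \emph{least squares} we mean the special case $\phi_y(u)=(u-y)^2$ with $|y|\le1$. Smoothness gives $0\le\phi_y(u-\phi_y'(u)/2)\le\phi_y(u)-\phi_y'(u)^2/4$, and therefore
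\begin{equation}\label{eq:self}
\phi_y'(u)^2\le4\phi_y(u)\quad\text{for all }u,\qquad |\phi_y'(u)|\le2+2B\le 4B\quad\text{for }|u|\le B.
\end{equation}

\begin{example}
In one-dimensional least squares, let $(x,y)=(1,0)$ with probability $1/(1+B^2)$, and $(x,y)=(1/B,1)$ otherwise. The minimizer is $B/2$. The gradient there has second moment at most $2$, but it equals $B$ on the rare record.
\end{example}

\begin{assumption}[Heavy tails]\label{as:M}
We have $B=1$ and $\E|\phi_y(0)|<\infty$. Each $\phi_y$ is convex and $\ell(y)$-Lipschitz. For some $k\ge2$, the weight $a(z):=\ell(y)\|x\|$ satisfies $\E\,a(z)^k\le1$.
\end{assumption}
\noindent For general $B$ and $\E\,a^k\le G^k$, all rates under Assumption~\ref{as:M} are multiplied by $GB$.

\paragraph{Differential privacy.} Two data sets are adjacent if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all adjacent $S,S'$ and all events $E$. The entire predictor is published, so it can be evaluated at any number of points. Our theorems assume
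\[
d\ge2,\qquad n\ge8,\qquad 1/n\le\varepsilon\le1,\qquad 0<\delta\le1/(10n).
\]
The symbols $\gtrsim$ and $O$ hide absolute constants. A tilde also hides powers of $\log n$ and $\log(1/\delta)$.

\subsection{Contributions and Related Work}
Table~\ref{tab} summarizes the results. Appendix~\ref{app:related} discusses the origins of the techniques.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lcc}
\toprule
 & Linear learners & General learners\\
\midrule
Smooth non-negative & $\min\big\{\frac{B^2\sqrt d}N,\frac{B^2}{N^{2/3}}\big\}$ & $\min\big\{\frac{B^2\sqrt d}N,\frac{B^2}{N^{2/3}},\frac B{\sqrt N}\big\}$\\
Least squares & $\min\big\{\frac{B^2\sqrt d}N,\frac{B^2}{N^{2/3}}\big\}$ & $\min\big\{\frac{B\sqrt d}N,\frac{B^{4/3}}{N^{2/3}}\big\}$ \ (for $d\ge B^2$)\\
Heavy tails & $\min\big\{\big(\frac{\sqrt d}N\big)^{1-1/k},N^{-\frac{k-1}{2k-1}}\big\}$ & $\min\{d,N\}^{1/2-1/k}\big/N^{1-1/k}$\\
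\bottomrule
\end{tabular}
\caption{The cost of privacy, with $N=n\varepsilon$. Each entry, capped at $1$, is a lower bound on the excess risk. It is attained up to logarithms and an additive $B/\sqrt n$. In the first and third rows we prove that $B/\sqrt n$ is necessary too.}\label{tab}
\end{table}

\paragraph{Optimal rates for smooth non-negative losses (Sections~\ref{sec:lower}--\ref{sec:general}).}
\begin{theorem}[See Theorems~\ref{thm:linlow}, \ref{thm:genlow}, \ref{thm:linup} and \ref{thm:genup}]\label{thm:S}
Under Assumption~\ref{as:S}, the minimax excess risk of $(\varepsilon,\delta)$-DP linear learners is $\widetilde\Theta(R)$, where
\[
R:=\min\Big\{1,\ \frac B{\sqrt n}+B^2\min\Big\{\frac{\sqrt d}N,\frac1{N^{2/3}}\Big\}\Big\}.
\]
For general learners it is $\widetilde\Theta(\min\{R,B/\sqrt N\})$.
\end{theorem}
In the model of~\cite{abgmu}, the upper bound in \eqref{eq:gap} is therefore tight in every parameter. We improve the privacy term of their lower bound by a factor of $B$ in low dimension and $B^{2/3}$ in high dimension. We also show that $B/\sqrt n$ is necessary in constant dimension, whereas the least squares bound of~\cite{shamir} gives this term only for $d\gtrsim B\sqrt n$. The privacy term of the lower bound in \eqref{eq:gap} turns out to be the answer to a different problem, least squares with a general learner (Theorem~\ref{thm:ls}).

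\paragraph{Optimal rates for heavy-tailed data (Sections~\ref{sec:lower}--\ref{sec:general}).}
\begin{theorem}[See the same four theorems]\label{thm:M}
Under Assumption~\ref{as:M}, the minimax excess risks of $(\varepsilon,\delta)$-DP linear and general learners are, respectively,
\[
\widetilde\Theta\Big(\frac1{\sqrt n}+\min\Big\{\Big(\frac{\sqrt d}N\Big)^{1-1/k},N^{-\frac{k-1}{2k-1}}\Big\}\Big)
\qquad\text{and}\qquad
\widetilde\Theta\Big(\frac1{\sqrt n}+\frac{\min\{d,N\}^{1/2-1/k}}{N^{1-1/k}}\Big).
\]
\end{theorem}
Work on general heavy-tailed convex losses~\cite{wxdx,klz,lr} led to the optimal rate $1/\sqrt n+(\sqrt d/N)^{1-1/k}$ of~\cite{alt}; see~\cite{lowy26} for pure DP. That rate is vacuous for $d\ge N^2$. To our knowledge, Theorem~\ref{thm:M} gives the first tight dimension-free rates for heavy-tailed private linear prediction. Its second bound also improves the privacy term in low dimension, by a factor of $d^{1/(2k)}$.

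The two theorems have a common consequence. For constant $\varepsilon$, a general learner matches the non-private rate $B/\sqrt n$ up to logarithms in every dimension. A linear learner cannot. With two moments, for example, its rate in high dimension is $n^{-1/3}$.

\section{Stability Building Blocks}\label{sec:blocks}
In this section $f(\cdot,z)$ is convex on $\R^d$, with subgradients $g(w,z)$ that satisfy $\|g(w,z)\|\le C$ for all $w\in\WW$ and all $z$. Let $F(w):=\E f(w,z)$, $F^*:=\min_\WW F$, and $\kappa:=4\sqrt{\ln(2/\delta)}$. The letters $\xi,\xi_0,\xi_1,\dots$ always denote independent standard Gaussian vectors. Both lemmas hold for every sample size $n\ge1$.

The worst-case bound $C$ sets the privacy noise, but generalization depends only on a second moment. This is the on-average stability bound of Lowy and Razaviyayn~\cite{lr}, which builds on~\cite{ly} and needs no smoothness. We use a form in which the moment is evaluated at the output.

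\begin{lemma}\label{lem:stab}
Let $\hw$ minimize $\frac1n\sum_{i}f(w,z_i)+\frac\lambda2\|w-w_0\|^2$ over $\WW$. Then $\hw+\frac{\kappa C}{\lambda n\varepsilon}\xi$ is $(\varepsilon,\delta)$-DP. Moreover, for every fixed $w\in\WW$ and a fresh record $z$,
\[
\E\Big[F(\hw)+\frac\lambda2\|\hw-w_0\|^2\Big]\le F(w)+\frac\lambda2\|w-w_0\|^2+\frac{2\,\E\|g(\hw,z)\|^2}{\lambda n}.
\]
\end{lemma}

Part (b) of the next lemma combines this with the localization scheme of~\cite{fkt}.

\begin{lemma}\label{lem:solver}
Suppose that $B\le\sqrt n$ and that $\E\|g(w,z)\|^2\le16(1+F(w)-F^*)$ for all $w\in\WW$.
\begin{enumerate}
\item[(a)] If $w_0=0$ and $\lambda\ge64/n$, then $\E F(\hw)-F^*\le\lambda B^2+64/(\lambda n)$.
\item[(b)] Some $(\varepsilon,\delta)$-DP algorithm returns $v\in\WW$ with $\E F(v)-F^*=\tO\big(B/\sqrt n+CB\sqrt d/N\big)$. It solves $O(\log n)$ regularized empirical problems.
\end{enumerate}
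\end{lemma}
\noindent Both proofs are in Appendix~\ref{app:blocks}.

\section{Excess Risk Lower Bounds}\label{sec:lower}
\subsection{Linear Learners}
\begin{theorem}\label{thm:linlow}
For every $(\varepsilon,\delta)$-DP linear learner, the following hold.
\begin{enumerate}
\item[(a)] For least squares, there is a distribution on which the excess risk is
\[
\gtrsim\min\{1,\ B^2\sqrt d/N,\ B^2/N^{2/3}\}.
\]
\item[(b)] For $\phi_y(u)=|u-y|$, there is a distribution satisfying Assumption~\ref{as:M} on which the excess risk is
\[
\gtrsim\min\{(\sqrt d/N)^{1-1/k},\ N^{-(k-1)/(2k-1)}\}.
\]
\end{enumerate}
\end{theorem}
The instance for (a) has three kinds of records. \emph{Anchor} records force one coordinate of $w$ to be of order $B$. That coordinate creates a residual of order $B$ on rare \emph{hidden} records, although their labels are zero. To reduce this residual, the learner must correlate with the unknown mean of the hidden features. A private learner can do so only with a long, noisy vector. Finally, isotropic \emph{ridge} records charge for the length of that vector.

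\subsection{General Learners}
\begin{theorem}\label{thm:genlow}
The minimax excess risk of $(\varepsilon,\delta)$-DP general learners is
\begin{enumerate}
\item[(a)] $\gtrsim\min\big\{1,\ B/\sqrt n+\min\{B^2\sqrt d/N,\ B^2/N^{2/3},\ B/\sqrt N\}\big\}$ under Assumption~\ref{as:S};
\item[(b)] $\gtrsim1/\sqrt n+\min\{d,N\}^{1/2-1/k}/N^{1-1/k}$ under Assumption~\ref{as:M};
\item[(c)] $\gtrsim\min\{1,\ B\sqrt d/N,\ B^{4/3}/N^{2/3}\}$ for least squares with $d\ge B^2$.
\end{enumerate}
\end{theorem}
In part (a) of both theorems, $\WW$ contains a minimizer of $L$ over all of $\R^d$. These bounds therefore also hold in the formulation of~\cite{abgmu}, where $B$ bounds the norm of the unconstrained minimizer. The proofs are in Appendix~\ref{app:lower}.

\section{Optimal Linear Learners}\label{sec:linear}
The tools of Section~\ref{sec:blocks} match the lower bounds for linear learners. Part (a) below is due to~\cite{abgmu}. Appendix~\ref{app:linear} includes a short proof of it for our definition of $L^*$. In part (b), the dimension-dependent term is known~\cite{alt}.

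\begin{theorem}\label{thm:linup}
There are $(\varepsilon,\delta)$-DP linear learners with excess risk
\begin{enumerate}
\item[(a)] $\tO(R)$ under Assumption~\ref{as:S};
\item[(b)] $\tO\big(1/\sqrt n+\min\{(\sqrt d/N)^{1-1/k},N^{-(k-1)/(2k-1)}\}\big)$ under Assumption~\ref{as:M}.
\end{enumerate}
\end{theorem}

\section{Optimal General Learners}\label{sec:general}
\subsection{Interval Localization}
A linear learner exposes every prediction to noise calibrated to the heaviest record that it uses. Algorithm~\ref{alg} avoids this by maintaining, for every $x$, a shrinking interval of allowed predictions. For a compact interval $I$, define the surrogate loss
\begin{equation}\label{eq:psi}
\psi_y^I(u):=\phi_y(\pi)+\max\{0,\ \phi_y'(\pi)(u-\pi)\},\qquad \pi:=\Pi_I(u).
\end{equation}

\begin{lemma}\label{lem:psi}
The function $\psi_y^I$ is convex and has the following properties.
\begin{enumerate}
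\item[(i)] It equals $\phi_y$ on $I$, and $\psi_y^I(u)\ge\phi_y(\Pi_I(u))$ for all $u$.
\item[(ii)] At each $u$, it has a subgradient of magnitude at most $|\phi_y'(\Pi_I(u))|$.
\item[(iii)] If a compact interval $I'\subseteq I$ contains $\Pi_I(u)$, then $\psi_y^{I'}(u)=\psi_y^I(u)$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[ht]
\caption{Interval Localization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ records, regularization $\lambda>0$, final threshold $C\in[1,n]$.
\STATE Set $J=\lceil\log_2(4n)\rceil$, $n_0=\lfloor n/(J+1)\rfloor$, $\theta=\kappa/(\lambda n_0\varepsilon)$ and $\tau=\sqrt{2\ln(2n^4)}$.
\STATE Form disjoint batches $\mathcal B_0,\dots,\mathcal B_J$ of size $n_0$. Let $I_0(x)=[-B\|x\|,B\|x\|]$.
\FOR{$j=0,\dots,J$}
\STATE Set $C_j=2^{J-j}C$, $\sigma_j=\theta C_j$ and $a_j(z)=\|x\|\max_{u\in I_j(x)}|\phi_y'(u)|$.
\STATE Let $Z_j=\{z:a_i(z)\le C_i\text{ for all }i\le j\}$ and $f_j(w,z)=\one\{z\in Z_j\}\,\psi_y^{I_j(x)}(\ip wx)$.
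\STATE Compute $\hw_j=\argmin_{w\in\WW}\frac1{n_0}\sum_{z\in\mathcal B_j}f_j(w,z)+\frac\lambda2\|w\|^2$ and release $v_j=\hw_j+\sigma_j\xi_j$.
\STATE Let $I_{j+1}(x)$ be the image of $\big[\ip{v_j}x-\tau\sigma_j\|x\|,\ \ip{v_j}x+\tau\sigma_j\|x\|\big]$ under $\Pi_{I_j(x)}$.
\ENDFOR
\STATE \textbf{Output:} $h(x)=\Pi_{I_J(x)}(\ip{v_J}x)$.
\end{algorithmic}
\end{algorithm}

The predictor is determined by $v_0,\dots,v_J$ and can be evaluated with $O(d\log n)$ operations. In the \emph{low-dimensional variant}, the last vector $v_J$ is obtained instead by applying Lemma~\ref{lem:solver}(b) to $f_J$ and $\mathcal B_J$. The algorithm rests on three ideas.
\begin{enumerate}
\item \emph{A noisy vector gives an interval for each prediction.} The noise $\sigma_j\xi_j$ has norm about $\sigma_j\sqrt d$, but it moves the prediction at a fresh $x$ by only about $\sigma_j\|x\|$~\cite{jt14}.
\item \emph{Heavy records retire once the intervals protect them.} Later phases cannot move a prediction out of its current interval. So a record of weight $a\approx C_j$ can be ignored after phase $j$, at a cost of about $a\tau\sigma_j\approx\tau\theta a^2$. The total cost is a second moment. Meanwhile the sensitivity halves in every phase.
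\item \emph{The previous solution remains a valid comparator.} By Lemma~\ref{lem:psi}(iii), shrinking the intervals almost never changes the surrogate loss of $\hw_j$, so the phases telescope. The surrogate need not be smooth even if $\phi_y$ is, which is why we need Lemma~\ref{lem:stab}.
\end{enumerate}

\begin{theorem}\label{thm:genup}
Both variants of Algorithm~\ref{alg} are $(\varepsilon,\delta)$-DP. With suitable parameters:
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:S}, the excess risk is $\tO(B/\sqrt N)$. When this bound is trivial, we output $h=0$ instead.
\item[(b)] Under Assumption~\ref{as:M}, the excess risk is $\tO\big(1/\sqrt n+\min\{d,N\}^{1/2-1/k}/N^{1-1/k}\big)$.
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{app:general}, tracks a potential that charges retired records their final loss and the remaining records their current surrogate loss. Theorems~\ref{thm:S} and~\ref{thm:M} follow from Theorems~\ref{thm:linlow}, \ref{thm:genlow}, \ref{thm:linup} and~\ref{thm:genup}, since every linear learner is a general learner.

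\subsection{The Least Squares Case}
For least squares, one fixed interval suffices and gives a better rate.
\begin{theorem}\label{thm:ls}
For least squares, some $(\varepsilon,\delta)$-DP learner outputs $h(x)=\Pi_{[-1,1]}(\ip vx)$ with excess risk
\[
\tO\Big(\frac B{\sqrt n}+\min\Big\{\frac{B\sqrt d}N,\frac{B^{4/3}}{N^{2/3}}\Big\}\Big).
\]
\end{theorem}
\noindent By Theorem~\ref{thm:genlow}(a), this rate does not extend to all smooth non-negative losses.

\section{Concluding Remarks and Open Questions}
We determined the minimax rates of private linear prediction for smooth non-negative losses and for heavy-tailed data, with and without the requirement of a linear output. Three things remain open. We have not optimized logarithmic factors, including the dependence on $\delta$. Our algorithms are given $B$ and the moment bound. Finally, for the squared loss alone we determined only the cost of privacy, and for general learners only when $d\ge B^2$. We do not claim that the additive term $B/\sqrt n$ is tight for that particular loss in low dimension.

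\begin{thebibliography}{99}\small
\bibitem{asz} J.~Acharya, Z.~Sun, H.~Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
\bibitem{abgmu} R.~Arora, R.~Bassily, C.~Guzm\'an, M.~Menart, E.~Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022. arXiv:2205.03014.
\bibitem{alt} H.~Asi, D.~Liu, K.~Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. NeurIPS, 2024.
\bibitem{bd} R.~F.~Barber, J.~Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451, 2014.
\bibitem{coinpress} S.~Biswas, Y.~Dong, G.~Kamath, J.~Ullman. CoinPress: practical private mean and covariance estimation. NeurIPS, 2020.
\bibitem{buv} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
\bibitem{cms} K.~Chaudhuri, C.~Monteleoni, A.~Sarwate. Differentially private empirical risk minimization. JMLR, 2011.
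\bibitem{co} A.~Cutkosky, F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{dr} C.~Dwork, A.~Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, S.~Vadhan. Robust traceability from trace amounts. FOCS, 2015.
\bibitem{fkt} V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
\bibitem{fklms} D.~Foster, S.~Kale, H.~Luo, M.~Mohri, K.~Sridharan. Logistic regression: the importance of being improper. COLT, 2018.
\bibitem{iso} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi. Private isotonic regression. NeurIPS, 2022.
\bibitem{jt14} P.~Jain, A.~Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.
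\bibitem{klz} G.~Kamath, X.~Liu, H.~Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. ICML, 2022.
\bibitem{ly} Y.~Lei, Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
\bibitem{lowy26} A.~Lowy. Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
\bibitem{lr} A.~Lowy, M.~Razaviyayn. Private stochastic optimization with large worst-case Lipschitz parameter. arXiv:2209.07403, 2022.
\bibitem{mvz} J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, N.~Zhivotovskiy. Distribution-free robust linear regression. Mathematical Statistics and Learning, 2021.
\bibitem{shamir} O.~Shamir. The sample complexity of learning linear predictors with the squared loss. JMLR, 2015.
\bibitem{sstt} S.~Song, T.~Steinke, O.~Thakkar, A.~Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
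\bibitem{sst} N.~Srebro, K.~Sridharan, A.~Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
\bibitem{wxdx} D.~Wang, H.~Xiao, S.~Devadas, J.~Xu. On differentially private stochastic convex optimization with heavy-tailed data. ICML, 2020.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Additional Discussion of Related Work}\label{app:related}
\textbf{Algorithms.} Output perturbation of regularized empirical risk minimization goes back to~\cite{cms}, and its dimension-free analysis for linear prediction to~\cite{jt14}. The use of \eqref{eq:self} follows~\cite{sst,abgmu}. Localization in~\cite{fkt,lr} shrinks a region of parameter space and pays for the full norm of the noise, whereas Algorithm~\ref{alg} shrinks a region of prediction space. Shrinking a range to reduce sensitivity also appears in private mean estimation~\cite{coinpress} and private isotonic regression~\cite{iso}. The surrogate \eqref{eq:psi} is related to the constraint reduction of~\cite{co} and to the Huberized losses of~\cite{sstt}.

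\medskip\noindent
\textbf{Nonlinear predictors.} Without privacy, nonlinear predictors are known to help in logistic regression~\cite{fklms}, and truncated predictors in least squares~\cite{mvz}. Under our two assumptions the non-private minimax rate is the same for linear and general learners, so the separations in Theorems~\ref{thm:S} and~\ref{thm:M} are caused by privacy.

\medskip\noindent
\textbf{Lower bounds.} Lemma~\ref{lem:fp} is the fingerprinting argument of~\cite{buv,dssuv}, and Lemma~\ref{lem:assouad} is a private Assouad argument as in~\cite{bd,asz}. We prove both in the forms we need. Pairing a common small feature with a rare large one is the idea behind the non-private $B^2/n$ bound of~\cite{shamir}. The instance for Theorem~\ref{thm:genlow}(c) is that of~\cite{abgmu}.

\section{Proofs for Section~\ref{sec:blocks}: Building Blocks}\label{app:blocks}
We use two standard facts~\cite{dr}. First, adding $\frac{\kappa\Delta}{2\varepsilon}\xi$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP. Second, a sequence of $(\varepsilon,\delta)$-DP mechanisms run on disjoint batches is $(\varepsilon,\delta)$-DP, even if each is chosen using the earlier outputs.

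\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $\hw'$ be the minimizer when $z_1$ is replaced by $z$. Put
\[
D:=f(\hw',z_1)-f(\hw,z_1)+f(\hw,z)-f(\hw',z),\qquad H:=\|g(\hw',z_1)\|+\|g(\hw,z)\|.
\]
Adding the strong convexity inequalities of the two objectives gives $\lambda\|\hw-\hw'\|^2\le D/n$. Convexity gives $D\le H\|\hw-\hw'\|$. Hence $\|\hw-\hw'\|\le H/(\lambda n)\le2C/(\lambda n)$, which proves privacy, and $D\le H^2/(\lambda n)$.

Let $\widehat F$ be the empirical loss. By exchangeability, $\E D=2\E[F(\hw)-\widehat F(\hw)]$ and $\E H^2\le4\E\|g(\hw,z)\|^2$. So $\E[F(\hw)-\widehat F(\hw)]\le2\E\|g(\hw,z)\|^2/(\lambda n)$. To finish, take expectations in
$\widehat F(\hw)+\frac\lambda2\|\hw-w_0\|^2\le\widehat F(w)+\frac\lambda2\|w-w_0\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
(a) By Lemma~\ref{lem:stab}, $e:=\E F(\hw)-F^*$ satisfies $e\le\frac\lambda2B^2+\frac{32}{\lambda n}(1+e)$, and $\frac{32}{\lambda n}\le\frac12$.

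(b) Use $K=\lfloor\log_2n\rfloor+1$ disjoint batches of size $n'=\lfloor n/K\rfloor$. Set
\[
\lambda=\frac{64\sqrt n+C\sqrt d/\varepsilon}{Bn'},\qquad\lambda_i=2^i\lambda,\qquad w_0=0.
\]
For $i=1,\dots,K$, let $\hw_i$ minimize the average loss on batch $i$ plus $\frac{\lambda_i}2\|w-w_{i-1}\|^2$ over $\WW$. Let $w_i=\Pi_\WW\big(\hw_i+\frac{\kappa C}{\lambda_in'\varepsilon}\xi_i\big)$. The output $v=w_K$ is private by Lemma~\ref{lem:stab}.

Let $\hw_0$ minimize $F$ over $\WW$, and put $e_i:=\E F(\hw_i)-F^*$. The choice of $\lambda$ gives $\E\|\hw_i-w_i\|^2\le\kappa^2B^24^{-i}$ for all $i\ge0$. Apply Lemma~\ref{lem:stab} conditionally on the earlier phases, with comparator $\hw_{i-1}$:
\[
e_i\le e_{i-1}+2^{1-i}\lambda\kappa^2B^2+2^{-i}\frac{32}{\lambda n'}(1+e_i).
\]
Since $e_0=0$ and $\frac{32}{\lambda n'}\le\frac B{2\sqrt n}\le\frac12$, summing gives $\max_ie_i\le4\lambda\kappa^2B^2+B/\sqrt n$. Finally, $\E[F(w_K)-F(\hw_K)]\le C\kappa B2^{-K}\le C\kappa B/n$. All of these terms are within the claimed bound.
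\end{proof}

\section{Proofs for Section~\ref{sec:lower}: Lower Bounds}\label{app:lower}
\subsection{Linear Learners}
Let $\mu$ be uniform on $[-1,1]^m$ and put $\nu:=\mu/\sqrt m$. Then $\|\nu\|\le1$ and $\E\|\nu\|^2=1/3$. Let $Q_\mu$ be the product distribution on $\{\pm1\}^m$ with mean $\mu$. In particular, $Q_0$ is uniform.

\begin{lemma}\label{lem:fp}
Let $m\le N^2$. Suppose that each record is independently \emph{hidden} with probability $p$, in which case it is a fixed function of a fresh $s\sim Q_\mu$. Otherwise it is drawn from a law that does not depend on $\mu$. If $v$ is the output of an $(\varepsilon,\delta)$-DP algorithm and always satisfies $\|v\|\le1$, then $\E\ip v\nu\le pN/\sqrt m$.
\end{lemma}
\begin{proof}
Condition on the set $\mathcal H$ of hidden indices, and let $G_j(\mu):=\E[v_j\mid\mu]$. Differentiating the likelihood gives
\[
(1-\mu_j^2)\,\partial_jG_j(\mu)=\E\Big[v_j\sum_{i\in\mathcal H}(s_{ij}-\mu_j)\Bigm|\mu\Big].
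\]
Integrating by parts in $\mu_j$ and summing over $j$ gives $2\E\ip v\mu=\sum_{i\in\mathcal H}\E\ip v{s_i-\mu}$.

Fix $i\in\mathcal H$, and let $v'$ be the output after $s_i$ is resampled. Put $T=\ip v{s_i-\mu}$ and $T'=\ip{v'}{s_i-\mu}$. Both are at most $2\sqrt m$ in absolute value. Given $\mu$, the vectors $v'$ and $s_i$ are independent, so $\E T'=0$ and $\E (T')^2\le1$. The positive and negative parts of $T'$ thus satisfy $\E T'_+=\E T'_-\le1/2$. Integrating the DP inequality over tail events gives
\[
\E T_+\le e^\varepsilon\E T'_++2\sqrt m\,\delta,\qquad \E T_-\ge e^{-\varepsilon}\E T'_--2\sqrt m\,\delta .
\]
Hence $\E T\le\sinh\varepsilon+4N\delta\le2\varepsilon$. Since $\E|\mathcal H|=pn$, we obtain $\E\ip v\mu\le pN$.
\end{proof}

In the next two proofs, unused coordinates of $x$ are zero and any remaining probability is placed on the record $(0,0)$. We bound the excess risk on average over $\mu$, so the bound holds for some $\mu$.

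\begin{proof}[Proof of Theorem~\ref{thm:linlow}(a)]
Set
\[
A=B/2,\qquad\eta=1/54,\qquad m=\min\{d-1,\lfloor N^{2/3}\rfloor\},\qquad p=\eta\min\{\sqrt m/N,\,1/B^2\}.
\]
Note that $pm\le\eta$. The features lie in $\R\times\R^m$, and the records are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
type & probability & $x$ & $y$\\
\midrule
anchor & $1/2$ & $(1/B,\ 0)$ & $1/2$\\
ridge & $pm/2$ & $(0,\ s/\sqrt m)$ with $s\sim Q_0$ & $0$\\
hidden & $p$ & $(1,\ -s/\sqrt m)/\sqrt2$ with $s\sim Q_\mu$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
For $w=(t,v)$, the risk is
\[
L(t,v)=\frac{(t-A)^2}{2B^2}+\frac p2\Big[\|v\|^2+(t-\ip v\nu)^2+V(v)\Big],\qquad V(v):=\frac1m\sum_jv_j^2(1-\mu_j^2)\in[0,\|v\|^2].
\]

\emph{The minimizer lies in $\WW$.} For fixed $t$, comparison with $v=0$ shows that the best $v$ has $\|v\|\le|t|$. By homogeneity, the minimum of the bracket is a non-negative multiple of $t^2$. So the best $t$ lies in $[0,A]$, and the minimizer has norm at most $\sqrt2A\le B$.

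\emph{The optimal risk.} At $(t,v)=(A,A\nu/3)$, the bracket is at most
\[
A^2\big[\tfrac29\|\nu\|^2+(1-\tfrac13\|\nu\|^2)^2\big]\le A^2\big(1-\tfrac13\|\nu\|^2\big).
\]
Therefore $\E L^*\le\frac{pA^2}2(1-\frac19)$.

\emph{The learner's risk.} Let $(t,v)$ be the output, and put $\bar v:=(v/A)\one\{\|v\|\le A\}$. We have $1/B^2\ge p/\eta$, and $\alpha^2/\eta+\beta^2\ge(\alpha+\beta)^2/(1+\eta)$ for all real $\alpha,\beta$. Taking $\alpha=A-t$ and $\beta=t-\ip v\nu$ gives
\[
L(t,v)\ge\frac p{2(1+\eta)}\Big[\|v\|^2+(A-\ip v\nu)^2\Big]\ge\frac{pA^2}{2(1+\eta)}\big(1-2\ip{\bar v}\nu\big).
\]
The last step uses the first summand if $\|v\|>A$ and the second otherwise. By Lemma~\ref{lem:fp}, $\E\ip{\bar v}\nu\le\eta$. Hence $\E L(t,v)\ge\frac{pA^2}2(1-3\eta)=\frac{pA^2}2(1-\frac1{18})$.

The excess risk is thus at least $pA^2/36\gtrsim\min\{1,B^2\sqrt m/N\}$. Since $m\ge\frac12\min\{d,N^{2/3}\}$, the claim follows.
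\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linlow}(b)]
Set
\[
m=\min\{d,\lfloor N^{\frac{2k-2}{2k-1}}\rfloor\},\quad p=\frac{\sqrt m}{200N},\quad M=(2p)^{-1/k},\quad\gamma=pM,\quad r=\frac{\gamma\sqrt m}2 .
\]
Then $r\le(\sqrt m/N)^{1-1/k}\sqrt m\le1$. With probability $p$, the record is $(Ms/\sqrt m,\,M)$ with $s\sim Q_\mu$. With probability $1/2$, it is $(rs/\sqrt m,\,0)$ with $s\sim Q_0$. So $\E\|x\|^k\le1$, and
\[
L(v)=\gamma\,\E_{Q_\mu}\big|1-\ip vs/\sqrt m\big|+\frac\gamma4\,\E_{Q_0}|\ip vs|.
\]
Khintchine's inequality gives $\|v\|/2\le\E_{Q_0}|\ip vs|\le\|v\|$. Since $\ip\nu s\le\sqrt m$, we have $L(\nu)\le\gamma(1-\|\nu\|^2+\frac14)$. Hence $\E L^*\le\gamma(1-\frac1{12})$.

For the output $v$, put $\bar v:=(v/8)\one\{\|v\|\le8\}$. If $\|v\|>8$, the second term of $L(v)$ is at least $\gamma$. Otherwise the first term is at least $\gamma(1-\ip v\nu)$. In both cases $L(v)\ge\gamma(1-8\ip{\bar v}\nu)$, so Lemma~\ref{lem:fp} gives $\E L(v)\ge\gamma(1-\frac1{25})$. The excess risk is at least $\gamma/24\gtrsim(\sqrt m/N)^{1-1/k}$. Substituting $m$ gives the claim.
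\end{proof}

\subsection{General Learners}
Let $x_1,\dots,x_m$ be distinct non-zero features, let $P_+$ and $P_-$ be label distributions, and let $q\in(0,1]$. For $b\in\{+,-\}^m$, generate a record as follows. With probability $q$, pick $j$ uniformly and output $x_j$ with a label drawn from $P_{b_j}$. Otherwise output $x=0$ with a fixed label whose loss is minimized at $0$. Put $\Lambda_\pm(u):=\E_{y\sim P_\pm}\phi_y(u)$ and $\mathcal E_\pm:=\Lambda_\pm-\min\Lambda_\pm$.

\begin{lemma}\label{lem:assouad}
Suppose that $\mathcal E_+(u)+\mathcal E_-(u)\ge\Gamma$ for all $u$. Suppose that for every $b$, some $w_b\in\WW$ has $\mathcal E_{b_j}(\ip{w_b}{x_j})=0$ for all $j$. Suppose also that
\[
q\,\mathrm{TV}(P_+,P_-)\le\frac m{4N}\qquad\text{or}\qquad q\,\chi^2(P_+\|P_-)\le\frac m{2n}.
\]
Then $w_b$ minimizes $L$ over all predictors, and every $(\varepsilon,\delta)$-DP learner has excess risk at least $q\Gamma/4$ for some $b$.
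\end{lemma}
\begin{proof}
The vector $w_b$ is optimal at every feature, and $L(h)-L(w_b)\ge\frac qm\sum_j\mathcal E_{b_j}(h(x_j))$. We claim that flipping one sign $b_j$ changes the law of $h$ by at most $1/2$ in total variation.

Under the first condition, the two data sets can be coupled so that they differ in at most $1/(4\varepsilon)$ records in expectation. Changing one record changes the output law by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$, which gives the claim. Under the second condition, the KL divergence between the two data sets is at most $1/2$, and Pinsker's inequality gives the claim.

It follows that $\E_{b_j=+}\mathcal E_+(h(x_j))+\E_{b_j=-}\mathcal E_-(h(x_j))\ge\Gamma/2$ for every choice of the other signs. Now average over $b$ and $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlow}(a)]
Take parameters with
\begin{equation}\label{eq:cond}
1\le m\le d-1,\qquad 0<\Delta\le p\le\min\Big\{\frac1{8B^2},\frac1{4\sqrt m}\Big\},
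\end{equation}
and put $A=B/2$ and $t=B/(8\sqrt m)$. There are three labels, with the following losses.
\begin{itemize}
\item $\phi_0\equiv0$.
\item $\phi_1(0)=0$ and $\phi_1'(u)=\Pi_{[0,B/2]}(2u)$.
\item $\phi_2=0$ on $[A+2t,\infty)$. Its derivative is continuous, equals $-2pB$ on $(-\infty,A-2t]$ and $-pB$ on $[A-t,A+t]$, and is affine on the two remaining intervals.
\end{itemize}
All three satisfy Assumption~\ref{as:S}, because $pB/t\le2$ and $\phi_2(0)\le2pB^2\le1$.

Under $P_\pm$, label $2$ has probability $1/2$, label $1$ has probability $p\pm\Delta$, and label $0$ has the rest. For $u\ge A-2t\ge B/4$,
\[
\Lambda_\pm'(u)=\tfrac12\phi_2'(u)+(p\pm\Delta)B/2 .
\]
This derivative is non-positive at $A-2t$, equals $\pm\Delta B/2$ on $[A-t,A+t]$, and is non-negative at $A+2t$. So $\Lambda_\pm$ has a minimizer $u_\pm$ with $|u_\pm-A|\le2t$. Also, $\mathcal E_+(u)\ge\Delta Bt/2$ for $u\ge A$, and $\mathcal E_-(u)\ge\Delta Bt/2$ for $u\le A$. We may therefore take $\Gamma=\Delta B^2/(16\sqrt m)$.

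Let $q=1$ and $x_j=(\mathbf e_0+\mathbf e_j)/\sqrt2$, where $\mathbf e_0,\dots,\mathbf e_m$ are standard basis vectors. Let $w_b=\sqrt2\,(A,u_{b_1}-A,\dots,u_{b_m}-A)$. Then $\ip{w_b}{x_j}=u_{b_j}$ and $\|w_b\|^2\le2(A^2+4mt^2)\le B^2$.

\emph{The privacy term.} Take
\[
m=\max\big\{1,\lfloor\min\{d-1,N^{2/3},N/B^2\}\rfloor\big\},\qquad\Delta=p=\tfrac18\min\{m/N,1/B^2\}.
\]
Since $m^{3/2}\le N$, condition \eqref{eq:cond} holds. Also $\mathrm{TV}(P_+,P_-)=2\Delta\le m/(4N)$, so Lemma~\ref{lem:assouad} applies. If $N<B^2$, then $m=1$ and $\Gamma\gtrsim1$. Otherwise $m\le N/B^2$, and
\[
\Gamma\gtrsim B^2\sqrt m/N\gtrsim\min\{B^2\sqrt d/N,\ B^2/N^{2/3},\ B/\sqrt N\}.
\]

\emph{The sampling term.} Take $m=1$, $p=1/(8B^2)$ and $\Delta=\gamma p$, where $\gamma=\frac12\min\{1,B/\sqrt n\}$. Then
\[
\chi^2(P_+\|P_-)=\frac{4\Delta^2}{p-\Delta}+\frac{4\Delta^2}{1/2-p+\Delta}\le10\gamma^2p\le\frac1{2n},
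\]
and $\Gamma\gtrsim\gamma$. The larger of the two lower bounds proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlow}(b)]
Use the loss $|u-y|$. Let $m=\min\{d,\lfloor N\rfloor\}$, $q=m/(4N)$, $M=q^{-1/k}$ and $x_j=M\mathbf e_j$, so that $\E\|x\|^k=1$. Let $P_\pm$ be the point mass at $\pm M/\sqrt m$. Lemma~\ref{lem:assouad} applies with $w_b=b/\sqrt m$ and $\Gamma=2M/\sqrt m$. It gives excess risk $\gtrsim q^{1-1/k}/\sqrt m$, which is the privacy term.

For the sampling term, take $m=q=1$ and $x_1=\mathbf e_1$. Let $P_\pm$ be the law on $\{\pm1\}$ with mean $\pm\gamma$, where $\gamma=1/(4\sqrt n)$. Then $w_\pm=\pm\mathbf e_1$, $\Gamma=2\gamma$, and $\chi^2(P_+\|P_-)=4\gamma^2/(1-\gamma^2)\le1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genlow}(c)]
Replacing $B$ by $\min\{B,\sqrt N\}$, we may assume $B^2\le\min\{d,N\}$. Take $m=\min\{d,\lceil(BN)^{2/3}\rceil\}\ge B^2$, $\gamma=B/\sqrt m\le1$, $q=m^{3/2}/(4BN)\le1$ and $x_j=\mathbf e_j$. Let $P_\pm$ be the law on $\{\pm1\}$ with mean $\pm\gamma$. Then $q\,\mathrm{TV}(P_+,P_-)=q\gamma=m/(4N)$, $w_b=\gamma b$ and $\Gamma=2\gamma^2$. Lemma~\ref{lem:assouad} gives excess risk at least $B\sqrt m/(8N)$.
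\end{proof}

\section{Proofs for Section~\ref{sec:linear}: Linear Learners}\label{app:linear}
\begin{proof}[Proof of Theorem~\ref{thm:linup}]
(a) The zero predictor has excess risk at most $1$, so assume $B\le\sqrt n$. By \eqref{eq:self} and $L^*\le1$, Lemma~\ref{lem:solver} applies to $f(w,z)=\phi_y(\ip wx)$ with $C=4B$. Part (b) of that lemma gives $\tO(B/\sqrt n+B^2\sqrt d/N)$.

Alternatively, use part (a) with $\lambda=64/(B\sqrt n)+N^{-2/3}$, and output $\hw+\sigma\xi$ with $\sigma=4B\kappa/(\lambda N)$. By smoothness and $\|x\|\le1$, the noise adds at most $\sigma^2$ to the expected risk. The total is $\tO(B/\sqrt n+B^2/N^{2/3})$.

(b) Let $f(w,z)=\one\{a(z)\le C\}\phi_y(\ip wx)$. Lemma~\ref{lem:solver} applies because $\E a^2\le1$. For $w\in\WW$,
\[
L(w)-L^*\le F(w)-F^*+2\E[a\one\{a>C\}]\le F(w)-F^*+2C^{1-k}.
\]
Lemma~\ref{lem:solver}(b) with $C=(N/\sqrt d)^{1/k}$ gives the first term of the minimum.

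For the second, take $C=N^{1/(2k-1)}$ and $\lambda=64\sqrt{C/N}$ in Lemma~\ref{lem:solver}(a). Output $\hw+\sigma\xi$ with $\sigma=\kappa C/(\lambda N)$. The noise adds at most $\sigma\E a\le\sigma$ to the expected value of $L$. The total is $\tO(1/\sqrt n+\sqrt{C/N}+C^{1-k})$, and the last two terms both equal $N^{-(k-1)/(2k-1)}$.
\end{proof}

\section{Proofs for Section~\ref{sec:general}: General Learners}\label{app:general}
\subsection{Interval Localization}
\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Write $I=[l,r]$. The function $\psi_y^I$ is continuous and equals $\phi_y$ on $I$. It has slope $\min\{\phi_y'(l),0\}$ to the left of $I$ and slope $\max\{\phi_y'(r),0\}$ to the right. Its slopes are thus non-decreasing, so it is convex, and $\phi_y'(u)$ is a subgradient at each $u\in I$. This gives (ii). Part (i) is immediate from \eqref{eq:psi}. For (iii), the point of $I$ nearest to $u$ lies in $I'\subseteq I$, so $\Pi_{I'}(u)=\Pi_I(u)$.
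\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genup}]
\textbf{Privacy.} The loss $f_j$ is determined by $v_0,\dots,v_{j-1}$. By Lemma~\ref{lem:psi}(ii) and the definition of $Z_j$, the function $f_j(\cdot,z)$ is convex and $C_j$-Lipschitz for every $z$. So each phase is private by Lemma~\ref{lem:stab} or Lemma~\ref{lem:solver}(b). The batches are disjoint, and $h$ is a function of $v_0,\dots,v_J$.

\medskip\noindent
\textbf{The potential.} Let $z=(x,y)$ be a fresh record, independent of the data and the noise. Expectations are over all three. We drop the arguments of $I_j(x)$ and $a_j(z)$, and put $\pi_j:=\Pi_{I_j}(\ip{\hw_j}x)$. By construction,
\[
h(x)\in I_J\subseteq\dots\subseteq I_0,\qquad|I_{j+1}|\le2\tau\sigma_j\|x\|,\qquad Z_{j+1}\subseteq Z_j,\qquad4n\le C_0\le8n^2 .
\]
For $0\le j\le J$, define
\[
\Phi_j:=\E\Big[\one\{z\notin Z_j\}\phi_y(h(x))+f_j(\hw_j,z)+\frac\lambda2\|\hw_j\|^2\Big],\qquad
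S_j:=\frac{2\,\E\big[\one\{z\in Z_j\}\|x\|^2\phi_y'(\pi_j)^2\big]}{\lambda n_0}.
\]
In the low-dimensional variant, $\hw_J$ is still defined as in line 7, for the analysis only.

Given the earlier batches and noise, $f_j$ is a fixed loss and $\mathcal B_j$ is an i.i.d.\ sample. Lemma~\ref{lem:stab} therefore applies in phase $j$, with any comparator determined by the earlier phases. By Lemma~\ref{lem:psi}(ii), the expectation of its last term is at most $S_j$.

\medskip\noindent
\textbf{The first phase.} Use as comparator a minimizer $w^*$ of $L$ over $\WW$. Both $\ip{w^*}x$ and $h(x)$ lie in $I_0$. Hence $f_0(w^*,z)=\phi_y(\ip{w^*}x)$ on $Z_0$, and $\phi_y(h(x))\le\phi_y(\ip{w^*}x)+2Ba_0$ always. This gives
\begin{equation}\label{eq:first}
\Phi_0\le L^*+\tfrac\lambda2B^2+S_0+2B\,\E[a_0\one\{a_0>C_0\}].
\end{equation}

\noindent
\textbf{From phase $j$ to phase $j+1$.} Let $j<J$. With comparator $\hw_j$, we get $\Phi_{j+1}\le\Phi_j+S_{j+1}+\E D_j$, where
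\[
D_j:=\one\{z\in Z_j\setminus Z_{j+1}\}\phi_y(h(x))+f_{j+1}(\hw_j,z)-f_j(\hw_j,z).
\]
If $z\notin Z_j$, then $D_j=0$. If $z\in Z_j$, then $D_j$ is a difference of two values $\psi_y^I(u)$ with $I\subseteq I_0$ and $u\in I_0$. By \eqref{eq:psi}, each such value is within $3Ba_0\le3BC_0$ of $\phi_y(0)$. So $D_j\le48Bn^2$ always.

Let $\mathcal G_j$ be the event $|\ip{\xi_j}x|\le\tau\|x\|$. It fails with probability at most $2e^{-\tau^2/2}=n^{-4}$. On $\mathcal G_j$, line 8 ensures that $\pi_j\in I_{j+1}$, and there are two cases.
\begin{itemize}
\item If $z\in Z_{j+1}$, then $D_j=0$ by Lemma~\ref{lem:psi}(iii).
\item If $z\in Z_j\setminus Z_{j+1}$, then $a_{j+1}>C_{j+1}$, so $\sigma_j<2\theta a_{j+1}$. Both $h(x)$ and $\pi_j$ lie in $I_{j+1}$. By Lemma~\ref{lem:psi}(i),
\[
D_j\le\phi_y(h(x))-\phi_y(\pi_j)\le2\tau\sigma_ja_{j+1}\le4\tau\theta a_{j+1}^2 .
\]
\end{itemize}
Let $\mathcal R_j:=\mathcal G_j\cap\{z\in Z_j\setminus Z_{j+1}\}$. We have shown that
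\begin{equation}\label{eq:step}
\Phi_{j+1}\le\Phi_j+S_{j+1}+4\tau\theta\,\E[a_{j+1}^2\one_{\mathcal R_j}]+48B/n^2 .
\end{equation}

\noindent
\textbf{The last phase.} On $Z_J$, Lemma~\ref{lem:psi}(i) gives $\phi_y(h(x))\le f_J(v_J,z)$. Hence
\begin{equation}\label{eq:last}
\E L(h)\le\Phi_J+T,\qquad T:=\E[f_J(v_J,z)-f_J(\hw_J,z)].
\end{equation}
In the default variant, the two predictions differ by $\sigma_J\ip{\xi_J}x$, and $\xi_J$ is independent of $z$ and $f_J$. So $T\le\sigma_J\E[a_J\one\{z\in Z_J\}]\le\theta C^2$.

\medskip\noindent
\textbf{Proof of (a).} Use the default variant with $C=1$ and $\lambda=1/(B\sqrt N)$. Put $\zeta:=64\tau\theta$, so that $B/\sqrt N\le\zeta=\tO(B/\sqrt N)$. If $(J+1)\zeta>1/10$, the zero predictor meets the bound. So assume $(J+1)\zeta\le1/10$.

Then $B\le\sqrt N$, and \eqref{eq:self} gives $a_0\le4B\le C_0$. The last term of \eqref{eq:first} therefore vanishes. On $Z_j$, \eqref{eq:self} and Lemma~\ref{lem:psi}(i) give $\phi_y'(\pi_j)^2\le4f_j(\hw_j,z)$. All three terms of $\Phi_j$ are non-negative, so
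\[
S_j\le\frac{8\Phi_j}{\lambda n_0}\le\zeta\Phi_j .
\]
On $\mathcal R_j$, smoothness and $\pi_j\in I_{j+1}$ give
\[
a_{j+1}\le|\phi_y'(\pi_j)|+4\tau\sigma_j\le|\phi_y'(\pi_j)|+8\tau\theta a_{j+1}\le|\phi_y'(\pi_j)|+\tfrac12a_{j+1}.
\]
Thus $a_{j+1}^2\le16f_j(\hw_j,z)$ on $\mathcal R_j$, and the third term of \eqref{eq:step} is at most $\zeta\Phi_j$. Inequalities \eqref{eq:first} and \eqref{eq:step} become
\[
(1-\zeta)\Phi_0\le L^*+\frac B{2\sqrt N},\qquad(1-\zeta)\Phi_{j+1}\le(1+\zeta)\Phi_j+\frac{48B}{n^2}.
\]
Iterating them gives $\Phi_J\le(1+O(J\zeta))\big(L^*+B/\sqrt N+48JB/n^2\big)$. Since $L^*\le1$ and $T\le\theta$, \eqref{eq:last} yields $\E L(h)-L^*=\tO(B/\sqrt N)$.

\medskip\noindent
\textbf{Proof of (b).} Now $B=1$ and $a_j\le a$ for all $j$. Since $\E a^2\le1$, we have $S_j\le2/(\lambda n_0)$, and the last term of \eqref{eq:first} is at most $2/C_0\le1/n$. The events $\mathcal R_j$ are disjoint, and each implies $a>C$. Therefore
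\[
\sum_{j<J}\E[a_{j+1}^2\one_{\mathcal R_j}]\le\E[a^2\one\{a>C\}]\le C^{2-k}.
\]
Combining \eqref{eq:first}--\eqref{eq:last} and choosing $\lambda=(1/n+C^{2-k}/N)^{1/2}$ gives
\[
\E L(h)-L^*\le\frac\lambda2+\frac{2(J+1)}{\lambda n_0}+4\tau\theta C^{2-k}+O\Big(\frac1n\Big)+T
=\tO\Big(\frac1{\sqrt n}+\frac{C^{1-k/2}}{\sqrt N}\Big)+T .
\]
If $d\ge N$, use the default variant with $C=1$. Then $T\le\theta=\tO(1/\sqrt N)$, and the excess risk is $\tO(1/\sqrt N)$.

If $d<N$, use the low-dimensional variant with $C=(N/d)^{1/k}$. Given the earlier phases, $f_J$ is $C$-Lipschitz and its subgradients have second moment at most $1$. Since $\hw_J\in\WW$, Lemma~\ref{lem:solver}(b) with $n_0$ samples gives $T\le\tO(1/\sqrt n+C\sqrt d/N)$. Finally,
\[
\frac{C^{1-k/2}}{\sqrt N}=\frac{C\sqrt d}N=\frac{d^{1/2-1/k}}{N^{1-1/k}}.\qedhere
\]
\end{proof}

\subsection{The Least Squares Case}
\begin{proof}[Proof of Theorem~\ref{thm:ls}]
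Assume $B\le\sqrt n$, since otherwise $v=0$ suffices. Let $I=[-1,1]$. Because $\phi_y'(-1)\le0\le\phi_y'(1)$, the surrogate $\psi_y^I$ continues $\phi_y$ along its tangents outside $I$. It is therefore $4$-Lipschitz with a $2$-Lipschitz derivative, and
\[
\phi_y(\Pi_I(u))\le\psi_y^I(u)\le\phi_y(u).
\]
With $f(w,z)=\psi_y^I(\ip wx)$, it follows that $L(h)-L^*\le F(v)-F^*$ for every $v\in\R^d$.

Lemma~\ref{lem:solver} applies with $C=4$, and part (b) gives $\tO(B/\sqrt n+B\sqrt d/N)$. Alternatively, use part (a) with $\lambda=64/(B\sqrt n)+(BN)^{-2/3}$, and output $v=\hw+\sigma\xi$ with $\sigma=4\kappa/(\lambda N)$. By smoothness, the noise adds at most $\sigma^2$ to $\E F$. The total is $\tO(B/\sqrt n+B^{4/3}/N^{2/3})$.
\end{proof}

\end{document}
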